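\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Finite past prediction problem for continuous time processes with periodically correlated increments observed with noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous time process with periodically correlated $d$th increments is observed with periodically correlated noise. We study the excess mean square error caused by predicting from the last $n$ periods instead of the whole past. The increment process and the noise are assumed to be uncorrelated, causally invertible moving averages with smooth exponentially decaying kernels and integer smoothness indices $\alpha,\beta\ge1$. Stable invertible ARMA processes with smooth periodic coefficients are examples. The estimated functional is an integral against a finite measure of compact support.
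If $\alpha\le\beta$, the excess error decays geometrically. If $\alpha>\beta$, its product with $n^{1+d/(\alpha-\beta)}$ converges, and we compute the limit. For an absolutely continuous measure the limit is an explicit multiple of the rate at which the newest observations reduce the error. It is positive for all smooth weight functions outside a hyperplane.
\end{abstract}

\section*{Introduction}

This article concerns a process $\xi(t)$, $t\in\R$, whose $d$th increment with step $T$ is periodically correlated, and which is observed with additive periodically correlated noise $\eta(t)$. Luz and Moklyachuk \cite{LM} studied the optimal linear estimate of a functional of $\xi$ based on all observations at points $t<0$. We ask how much of this past the estimate needs. If $\Delta$ is its mean square error and $\Delta_n$ is the least error attainable from the last $n$ periods, how fast does $\Delta_n-\Delta$ tend to zero?

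For stationary sequences the question is classical; see Baxter \cite{Baxter}, Ibragimov \cite{Ibr} and the survey of Babayan and Ginovyan \cite{BG}. The convergence is geometric when the spectral density is analytic and positive (Grenander and Szeg\H{o} \cite{GS}). Finitely many zeros or poles of power type slow it to the order $1/n$ (Ibragimov and Solev \cite{IS}). Exact asymptotics were found by Inoue \cite{Inoue} for fractional ARIMA sequences, and recently by Chigansky and Kleptsyna \cite{CK} for sequences driven by fractional Gaussian noise. For stationary processes in continuous time, Arimoto \cite{Arimoto} gave a general upper bound. Inoue and Kasahara \cite{IK} obtained an asymptotic formula for completely monotone, regularly varying covariances.

The model of \cite{LM} combines the stationary increments of Pinsker and Yaglom \cite{PY} with the periodic correlation of Gladyshev \cite{Glad}. Its noiseless version is treated in \cite{LM0}. Cut into periods, the process becomes an integrated sequence of functions observed with noise, and Kalman recursions for functional models of this kind are available \cite{Petris}. We know of no earlier result on the rate of $\Delta_n-\Delta$ for this model, even when the increment process and the noise are stationary.

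We treat functionals $A\xi=\int\xi(t)\,a(dt)$, where $a$ is a finite measure of compact support. The increment process and the noise are moving averages with exponentially decaying memory, and behave locally as $\alpha$-fold and $\beta$-fold integrals of white noise (Definition \ref{d:index}). The results for sequences suggest a geometric rate. We prove that this rate holds for all functionals if and only if $\alpha\le\beta$. For $\alpha>\beta$ and absolutely continuous $a$ we obtain
\begin{equation}\label{intro}
\lim_{n\to\infty}n^{1+\kappa}(\Delta_n-\Delta)=C_{d,\kappa}\,\frac{\gamma^2}{\omega_c(0)},\qquad \kappa=\frac d{\alpha-\beta}.
\end{equation}
Here $C_{d,\kappa}$ is a universal constant and $\omega_c(t)$ is the frequency at which the high frequency asymptotes of the local spectra of the increments and of the noise cross. The number $\gamma^2$ is the loss per unit time caused by discarding the newest observations. So the value of the oldest data is determined by the value of the newest data. Theorem \ref{t:main} covers general measures, including the prediction of a single value $\xi(t_0)$.

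The reason for the power law is visible in the stationary case. The spectral density of the observed increments is analytic and positive, but it has a notch of width about $|k|^{-1/\kappa}$ at each frequency $2\pi k/T$. A record of $n$ periods resolves only the notches with $|k|$ smaller than about $n^\kappa$. This mechanism needs the increments, the noise and continuous time together. The associated chains of complex zeros resemble those of neutral difference-differential equations \cite{BC}. Each notch produces a Butterworth filter, whose role in extracting integrated trends is well known \cite{Gomez}.

Section \ref{s:1} introduces the class of processes and Section \ref{s:2} states the problem. Section \ref{s:3} reduces it to a projection problem and settles the case $\alpha\le\beta$. In Section \ref{s:4} the optimal estimate is described through the factorization of a scalar spectral density. Section \ref{s:5} contains the results for $\alpha>\beta$. The longer proofs are collected in the Appendix.

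\section{Continuous time periodically correlated moving averages}\label{s:1}

We write $\hat x(\omega)=\int x(t)e^{i\omega t}dt$, $\jp\omega=(1+\omega^2)^{1/2}$, $\partial=d/dt$ and $\nabla x(t)=x(t)-x(t-T)$. The norm of the Sobolev space $H^s=H^s(\R)$ is $\|\cdot\|_s$. The norm and the inner product of $L^2=H^0$ are $\|\cdot\|$ and $(\cdot,\cdot)$. A function of $\omega$ also denotes the corresponding Fourier multiplier. The operators $P_+$ and $P_-$ multiply by $\one_{t>0}$ and $\one_{t<0}$, and $L^2_+=P_+L^2$.

Call a real function $k(t,s)$ a \emph{kernel} if it is $C^\infty$ on the closed half-plane $s\le t$, satisfies $k(t+T,s+T)=k(t,s)$, and is $O(e^{-c(t-s)})$ together with each of its derivatives, for one $c>0$.

\begin{dfn}
For an integer $j\ge0$, the class $\V^j$ consists of the operators
\[
Gx(t)=\sum_{i=0}^jc_i(t)x^{(i)}(t)+\int_{-\infty}^tk(t,s)x(s)\,ds,
\]
where $k$ is a kernel and the $c_i$ are real, smooth and $T$-periodic. The leading coefficient of $G$ is $c_j$. For $j\ge1$, the class $\V^{-j}$ consists of the purely integral operators of this form with
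\[
k(t,s)=\sigma(t)\frac{(t-s)^{j-1}}{(j-1)!}+O((t-s)^j),
\]
and the leading coefficient is $\sigma$.
\end{dfn}

These operators commute with $\nabla$. They are causal: if $x$ vanishes on $(-\infty,t_0)$, so does $Gx$.

\begin{lem}\label{l:alg}
a) $\V^i\V^j\subset\V^{i+j}$, and leading coefficients multiply. An element of $\V^j$ with zero leading coefficient lies in $\V^{j-1}$.

b) Let $G\in\V^j$. For small $|y|$ and all real $s$, the operators $e^{yt}Ge^{-yt}$ and $e^{yt}G^*e^{-yt}$ are bounded from $H^s$ to $H^{s-j}$. For $j=s=0$ they are norm continuous in $y$.

c) If $G\in\V^j$ has leading coefficient $\sigma(t)$, the reflection $t\mapsto-t$ turns $G^*$ into an element of $\V^j$ with leading coefficient $\sigma(-t)$.
\end{lem}

\begin{proof}
For two integral operators, a) follows from the beta integral. For products with $\partial$ use $\partial K=k(t,t)+K_t$ and $K\partial=k(t,t)-K_s$, where $K,K_t,K_s$ have kernels $k,\partial_tk,\partial_sk$.

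Schur's test gives b) for $j=s=0$. For integer $s$ apply this case to $(1+\partial)^{s-j}G(1+\partial)^{-s}\in\V^0$, and then interpolate and take adjoints. Conjugation by $e^{yt}$ keeps $G$ in $\V^j$ when $|y|$ is small.

The operation in c) reverses products, fixes $\partial$, and replaces $k(t,s)$ by $k(-s,-t)$.
\end{proof}

\begin{dfn}\label{d:index}
A process $X(t)$ has index $\alpha\in\{1,2,\dots\}$ and amplitude $\sigma(t)>0$ if
\[
X(t)=\int_{-\infty}^tk(t,s)\,dW(s),
\]
where $W$ is a real centred process with orthogonal increments, $\mathsf E|dW|^2=dt$, and $k$ is the kernel of an operator $G\in\V^{-\alpha}$ which has leading coefficient $\sigma$ and an inverse in $\V^\alpha$.
\end{dfn}

Such a process is mean square continuous and periodically correlated. The basic example is the periodic ARMA process $L_1X=L_2\dot W$. Here $L_1$ and $L_2$ are differential operators with smooth periodic coefficients and leading coefficients $1$ and $\sigma$. The order of $L_1$ exceeds that of $L_2$ by $\alpha$, and the Floquet multipliers of both lie in the open unit disc. Then $G=L_1^{-1}L_2$.

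\section{Processes with periodically correlated $d$th increments observed on a finite interval}\label{s:2}

The following assumptions hold throughout.
\begin{itemize}
\item The process $\xi$ is mean square continuous, $d\ge1$, and $X=\nabla^d\xi$ has index $\alpha$ and amplitude $\sigma_1$, with operator $G_1$ and driving process $W_1$.
\item The noise $\eta$ has index $\beta$ and amplitude $\sigma_2$, with operator $G_2$ and driving process $W_2$ uncorrelated with $W_1$.
\item $A\xi=\int\xi\,da$, where $a$ is a real finite measure with compact support in $\R$.
\end{itemize}
Prediction corresponds to $\supp a\subset[0,\infty)$, but this restriction is not needed.

We observe $\zeta=\xi+\eta$. The model does not specify the initial values of $\xi$, so we use estimates whose errors do not involve them (see \cite{Bell} on this issue).

\begin{dfn}
Let $w$ be a real finite measure with compact support in $(-\infty,0]$. The estimate $\int\zeta\,dw$ is admissible if $w-a=(\nabla^*)^dg$ for a finite measure $g$ of compact support. Its error is then
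\begin{equation}\label{err}
\int\zeta\,dw-A\xi=\int X\,dg+\int\eta\,dw .
\end{equation}
The infimum of the variance of \eqref{err} over all admissible estimates is denoted by $\Delta$. Under the constraint $\supp w\subset[-nT,0]$, $n\in\mathbb N$, it is denoted by $\Delta_n$, and under the constraint $\supp w\subset(-\infty,-\varepsilon]$ by $\Delta^{(\varepsilon)}$.
\end{dfn}

\begin{rem}
Two admissible estimates differ by a linear functional of the observed increments $\nabla^d\zeta(t)$, $t\le0$. Hence for the functionals $A_{NT}\xi$ of \cite{LM}, the number $\Delta$ is the error of the projection estimate defined there, with step $\tau=1$. We do not use the minimality condition or the operator formulas of that paper.
\end{rem}

The errors \eqref{err} form an affine space. The element of least variance in its closure is the error of the optimal estimate. It has the form
\begin{equation}\label{u}
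\int_\R u_1(t)\,dW_1(t)+\int_{-\infty}^0u(t)\,dW_2(t),
\end{equation}
which defines a function $u\in L^2(-\infty,0)$ depending linearly on $a$. When $\alpha>\beta$ we put
\[
m=\alpha-\beta,\qquad \kappa=\frac dm,\qquad
\omega_c(t)=\Big(\frac{\sigma_1(t)}{\sigma_2(t)}\Big)^{1/m},\qquad \mu=\int_0^T\omega_c(t)\,dt .
\]

\section{Hilbert space projection method for a finite past}\label{s:3}

Introduce a new time $\tau(t)$ with $\tau(0)=0$. Take $\tau'=1/T$ if $\alpha\le\beta$ and $\tau'=\omega_c/\mu$ if $\alpha>\beta$, and replace $dW_i$ by $\sqrt{\tau'}\,dW_i$. The period becomes $1$. The indices and the numbers $\Delta_n,\Delta$ are unchanged, while
\begin{equation}\label{change}
\sigma_1\mapsto\sigma_1(\tau')^{1/2-\alpha},\quad
\sigma_2\mapsto\sigma_2(\tau')^{1/2-\beta},\quad
u\mapsto u(\tau')^{-1/2},\quad \omega_c\mapsto\omega_c/\tau'=\mu .
\end{equation}
Next reverse the time, so that the observations occupy $[0,\infty)$. Then $\nabla^*$ becomes $\nabla$. By Lemma \ref{l:alg}, $G_1^*$ and $G_2^*$ become invertible operators of the classes $\V^{-\alpha}$ and $\V^{-\beta}$, which we again call $G_1$ and $G_2$. The variance of \eqref{err} is $\|G_1g\|^2+\|G_2w\|^2$.

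From now on, lemmas and proofs use these working coordinates. Theorems and corollaries are stated in the original ones.

Fix an admissible measure $w_0=a+\nabla^dg_0$ supported in $[1,\infty)$. One choice is $w_0=a-\nabla_N^da$ with a large integer $N$, where $\nabla_Nx=x-x(\cdot-N)$. The measures $w_0$ and $a$ have the same image in $\R/\Z$. Put
\[
r=G_1g_0,\qquad v=G_2w_0 .
\]
For large $n$, the admissible measures on $[0,n]$ are exactly the measures $w_0+\nabla^dz$ with $z$ a measure on $[0,n-d]$. For $j\ge1$, such $z$ are dense among the elements of $H^{-j}$ supported in $[0,n-d]$, by dilation and mollification. Therefore
\begin{equation}\label{Dn}
\Delta_n=\inf\big\{\|r+G_1z\|^2+\|v+\nabla^dG_2z\|^2:\ z\in H^{-\min(\alpha,\beta)},\ \supp z\subset[0,n-d]\big\}.
\end{equation}
The same formula with $[0,\infty)$ gives $\Delta$. With $[\varepsilon,\infty)$, $0<\varepsilon<1$, it gives $\Delta^{(\varepsilon)}$.

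\begin{thm}\label{t:geom}
Let the assumptions of Section \ref{s:2} hold with $\alpha\le\beta$. There is $c>0$, independent of $a$, such that $\Delta_n-\Delta=O(e^{-cn})$.
\end{thm}

\begin{proof}
We use exponential conjugation, as in Combes and Thomas \cite{CT}. Put $x=G_1z$ and $Q=\nabla^dG_2G_1^{-1}$. This operator is bounded on $L^2$, because $G_2G_1^{-1}\in\V^0$. The minimizer $x_*\in L^2_+$ of $\|r+x\|^2+\|v+Qx\|^2$ is the unique solution of
\[
(I+P_+Q^*Q)x_*=-P_+(r+Q^*v).
\]
By Lemma \ref{l:alg}, for small $y>0$ the operator $e^{yt}(I+P_+Q^*Q)e^{-yt}$ is still invertible on $L^2_+$, and the right side multiplied by $e^{yt}$ is in $L^2_+$. Hence $e^{yt}x_*\in L^2$, and $z_*=G_1^{-1}x_*$ satisfies $e^{yt}z_*\in H^{-\alpha}$. Cutting $z_*$ off smoothly between $n-d-1$ and $n-d$ changes it by $O(e^{-yn})$ in $H^{-\alpha}$. So $\Delta_n-\Delta=O(e^{-2yn})$.
\end{proof}

\section{Prediction based on factorization of a reference spectral density}\label{s:4}

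Let $\alpha>\beta$. Put $\Lambda=1+\partial/\mu$, which is the multiplier $1-i\omega/\mu$, and
\begin{gather*}
b(\omega)=(1+\omega^2/\mu^2)^{-1/(2\kappa)},\qquad b_k=b(2\pi k)\asymp\jp k^{-1/\kappa},\\
l(\omega)=\dist(\omega,2\pi\Z)+b(\omega),\qquad I_k=[2\pi k-\pi,2\pi k+\pi].
\end{gather*}
The reference density is
\[
\Sigma(\omega)=|1-e^{i\omega}|^{2d}+b(\omega)^{2d}\asymp l(\omega)^{2d}.
\]
The function $L=\log(\Sigma/|1-e^{i\omega}|^{2d})\ge0$ satisfies $\int_{I_k}L\le Cb_k$. So we can define, for $\im z>0$,
\begin{equation}\label{h}
h(z)=(1-e^{iz})^de^{E(z)},\qquad E(z)=\frac1{2\pi i}\int_\R\frac{L(\omega)}{\omega-z}\,d\omega .
\end{equation}
This is a bounded outer function with $|h|^2=\Sigma$ on $\R$. In particular $hL^2_+$ is dense in $L^2_+$ \cite[Ch.~2]{DM}. The functions
\[
\rho=(1-e^{iz})^d/h,\qquad\theta=\Lambda^{-m}/h
\]
are outer and satisfy $|\rho|^2+|\theta|^2=1$ on $\R$. Thus they are bounded by $1$ in the upper half-plane, and they are causal as operators. All three multipliers preserve real functions, so complex functions may be admitted in \eqref{Dn} without changing the infimum.

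Let $B$ be the Butterworth polynomial of degree $d$. It has no zeros in the closed upper half-plane, has leading term $(-iz)^d$, and satisfies $|B(\lambda)|^2=1+\lambda^{2d}$ on $\R$.

\begin{lem}\label{l:h}
a) There is $c_0>0$ such that, for every real $\omega$, the function $h$ is analytic in the disc $|z-\omega|<c_0l(\omega)$ and $|h(z)|\asymp l(\omega)^d$ there. For all $N\ge0$,
\[
|\theta^{(N)}(\omega)|\le C_N\jp\omega^{N/\kappa},\quad
|(1/h)^{(N)}(\omega)|\le C_N\jp\omega^{m+N/\kappa},\quad
\int_{I_k}|\theta|^2\le Cb_k .
\]
b) As $|k|\to\infty$, $b_k^{-d}h(2\pi k+b_kz)\to B(z)$ uniformly on compact subsets of $\{\im z\ge0\}$.

c) There is $\varepsilon_0\in(0,1)$ such that $|\rho(\omega+iy)-1|\le C_y\jp\omega^{-\varepsilon_0}$ for every $y>0$.
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

The operator $M=G_1G_2^{-1}\Lambda^m\in\V^0$ is invertible and has leading coefficient $1$. Hence $R=M^*M-I$ maps $H^s$ to $H^{s+1}$ for all $s$, and is an integral operator with kernel $O(e^{-c|t-s|})$. Put
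\[
S=\bar\theta R\theta,\qquad \|x\|_S^2=((I+S)x,x)=\|M\theta x\|^2+\|\rho x\|^2\asymp\|x\|^2 .
\]
We have $\|Sx\|_{s+1}\le C_s\|\theta x\|_s\le C_s\|x\|_s$. Let $\dist_S$ denote the distance in the norm $\|\cdot\|_S$. If $x'$ is orthogonal in $L^2$ to a subspace $V$, then
\begin{equation}\label{transfer}
\begin{aligned}
\|x\|_S^2&\le\|x\|^2+C\|x\|\,\|x\|_{-1},\\
\dist_S^2(x,V)&\ge2\re(x,x')-\|x'\|^2-C(\|x\|+\|x'\|)\|x'\|_{-1}.
\end{aligned}
\end{equation}
For the second line, let $x_V$ be the $\|\cdot\|_S$-projection of $x$ on $\overline V$. Expand $\|x-x_V-x'\|_S^2\ge0$ and use $\|x-x_V\|\le C\|x\|$.

In terms of $x=hG_2z$, the expression minimized in \eqref{Dn} is $\|r+M\theta x\|^2+\|v+\rho x\|^2$. Its minimum over $L^2_+$ is $\Delta$. The minimizer $\psi$ satisfies
\begin{equation}\label{normal}
\psi=P_+(F-S\psi),\qquad F=-\bar\rho v-\bar\theta M^*r,\qquad u=v+\rho\psi .
\end{equation}
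For real $n>0$ define the seminorm
\[
D_n(x)=\dist_S(x,hL^2[0,n]),
\]
and put $s_*=\frac12+\frac1{2\kappa}$ and $\epsilon_n=n^{-(1+\kappa)/2}=n^{-\kappa s_*}$.

\begin{lem}\label{l:sandwich}
$D_{n+\sqrt n}(\psi)-o(\epsilon_n)\le(\Delta_n-\Delta)^{1/2}\le D_{n-\sqrt n}(\psi)+o(\epsilon_n)$.
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

For $0\le s\le1$, let $\E^s$ consist of the functions $f\in L^2_+$ such that $e^{yt}f\in H^s$ for some $y\in(0,1)$. For such $f$ and $y$ put
\[
f^*(\omega)=\sup\{|\hat f(\omega+z)|(1+|z|)^{-2}:\ |\im z|\le y/2\}.
\]
Fix an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Since $1/h$ is bounded in every half-plane $\im z\ge y'>0$, the function $h^{-1}f$ is well defined, vanishes for $t<0$ and is locally in $L^2$. Put
\begin{equation}\label{fn}
f_n=f-h\big(\chi(\cdot/n)\,h^{-1}f\big).
\end{equation}
Then $f-f_n\in hL^2[0,n]$, so $D_n(f)=D_n(f_n)$.

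\begin{lem}\label{l:trunc}
Let $f\in\E^s$. Then $\theta f\in H^{s+1/(2\kappa)}$ and $D_n(f)=O(n^{-1/2-\kappa s})$. For all $N$ and all large $n$,
\begin{equation}\label{pointwise}
|\hat f_n(\omega)|\le C_Nf^*(\omega)(1+nl(\omega))^{-N}.
\end{equation}
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

In particular $D_n(f)=o(\epsilon_n)$ if $s>1/2$. The next lemma shows that only the jumps of $\psi$ matter. For a finite measure $\nu$ with compact support in $[0,\infty)$, put $f_\nu=(1+\partial)^{-1}\nu$. This function lies in $\E^s$ for all $s<1/2$.

\begin{lem}\label{l:dec}
The functions $\psi$ and $u$ are continuous on $(0,1)$ and have the same limit $\gamma=(F-S\psi)(0)$ at $0$. Put $\nu=\gamma\delta_0-\sigma_2w_0$ if $\beta=1$ and $\nu=\gamma\delta_0$ if $\beta\ge2$. Then $D_n(\psi-f_\nu)=o(\epsilon_n)$.
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

\section{Asymptotics of the mean square error}\label{s:5}

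For $p>0$ define
\begin{gather*}
\Phi_d(p)=\sup\Big\{x(0)^2:\ \int_0^p\big(x^2+(x^{(d)})^2\big)dt\le1\Big\},\\
\varphi_d(p)=\Phi_d(p)-\Phi_d(\infty),\qquad
C_{d,\kappa}=\frac\kappa\pi\int_0^\infty p^\kappa\varphi_d(p)\,dp .
\end{gather*}
The function $\Phi_d$ is nonincreasing and $\Phi_d(p)\ge1/p$, so $C_{d,\kappa}>0$. For $d=1$ the extremal function is a multiple of $\cosh(p-t)$, and $\Phi_1(p)=\coth p$. This gives
\begin{equation}\label{C1}
C_{1,\kappa}=\frac{\kappa\,\Gamma(1+\kappa)}{2^\kappa\pi}\sum_{j=1}^\infty j^{-1-\kappa},\qquad C_{1,1}=\frac\pi{12}.
\end{equation}

\begin{lem}\label{l:jump}
The constant $C_{d,\kappa}$ is finite. For every real finite measure $\nu$ with compact support in $[0,\infty)$,
\[
\lim_{n\to\infty}n^{1+\kappa}D_n(f_\nu)^2=\frac{C_{d,\kappa}}\mu\sum_{t\in[0,1)}\nu(t+\Z)^2 .
\]
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

\begin{thm}\label{t:main}
Let the assumptions of Section \ref{s:2} hold with $\alpha>\beta$. The function $u$ in \eqref{u} has a version that is continuous on $(-T,0)$ and has a limit $\gamma=u(0-)$. For $t\in[0,T)$ put
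\[
J(t)=\begin{cases}\gamma\one_{t=0}-\sigma_2(t)\,a(t+T\Z),&\beta=1,\\ \gamma\one_{t=0},&\beta\ge2 .\end{cases}
\]
Then
\begin{equation}\label{main}
\lim_{n\to\infty}n^{1+\kappa}(\Delta_n-\Delta)=C_{d,\kappa}\sum_{t\in[0,T)}\frac{J(t)^2}{\omega_c(t)} .
\end{equation}
In particular, \eqref{intro} holds if $\beta\ge2$ or if $a$ has no atoms.
\end{thm}

\begin{proof}
In the working coordinates, combine Lemmas \ref{l:sandwich}, \ref{l:dec} and \ref{l:jump} with the equality $w_0(t+\Z)=a(t+\Z)$. By \eqref{change}, the quotients $J^2/\omega_c$ are the same in the original coordinates.
\end{proof}

The next theorem gives the meaning of $\gamma$ and shows that the exponent in \eqref{main} is attained in every model of our class with $\alpha>\beta$.

\begin{thm}\label{t:gamma}
Under the assumptions of Theorem \ref{t:main}:

a) $\gamma^2=\lim_{\varepsilon\downarrow0}(\Delta^{(\varepsilon)}-\Delta)/\varepsilon$;

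b) the linear functional $a\mapsto\gamma$ does not vanish identically on the weight functions $a\in C_c^\infty(0,\infty)$.
\end{thm}

\begin{proof}
See Appendix.
\end{proof}

\begin{cor}
Under the assumptions of Section \ref{s:2}, the difference $\Delta_n-\Delta$ decays geometrically for every $a\in C_c^\infty(0,\infty)$ if and only if $\alpha\le\beta$. If $\alpha>\beta$, it has the exact order $n^{-1-d/(\alpha-\beta)}$ for all such $a$ outside a hyperplane.
\end{cor}

\begin{cor}
Let $d=1$, $\alpha=2$, $\beta=1$, and let $A\xi=\xi(t_0)$ with $t_0\notin T\Z$. Then
\[
\Delta_n-\Delta\sim\frac{\pi}{12\,n^2}\Big(\gamma^2\,\frac{\sigma_2(0)}{\sigma_1(0)}+\frac{\sigma_2(t_0)^3}{\sigma_1(t_0)}\Big).
\]
\end{cor}

This applies, for example, when $\xi(t)-\xi(t-T)$ is a damped oscillator driven by white noise and $\eta$ is an Ornstein--Uhlenbeck process.

\section*{Conclusions}

A signal with periodically correlated increments can require a long record for optimal prediction, even though its increments and the noise both forget their past exponentially fast. For the moving averages of Definition \ref{d:index} this happens exactly when the increments are smoother than the noise. The loss from keeping $n$ periods is then given by \eqref{main}. The periodic coefficients enter this formula only through the number $\gamma$ and the local amplitudes.

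The results assume known covariances, integer indices and smooth coefficients. For the exceptional functionals with $J\equiv0$ they give only the bound $o(n^{-1-\kappa})$.

\section*{Appendix}

\noindent\emph{\textbf{Proof of Lemma \ref{l:h}.}}

a) The function $h_k(z)=(1+b_k-e^{iz})^d$ is outer. On the real line
\[
\big|\log|h/h_k|(\omega)\big|\le C+d\,|\log(b(\omega)/b_k)|\le C\log(2+|\omega-2\pi k|).
\]
The Poisson integral of this bound is uniformly bounded for $\re z\in I_k$ and $0<\im z\le1$. Hence
\begin{equation}\label{hup}
|h(\omega+iy)|\asymp(l(\omega)+y)^d,\qquad0<y\le1 .
\end{equation}
The function $l$ is bounded and Lipschitz. For small $c_0$, the continuation $\Sigma(z)=(2-2\cos z)^d+(1+z^2/\mu^2)^{-m}$ satisfies $|\Sigma'|\le Cl(\omega)^{2d-1}$ in the disc $|z-\omega|<c_0l(\omega)$. So $|\Sigma|\asymp l(\omega)^{2d}$ there.

In the lower half of the disc define $h(z)=\Sigma(z)/\overline{h(\bar z)}$. The two definitions are bounded and have the same boundary values almost everywhere, so they form one analytic function. It satisfies $|h|\asymp l(\omega)^d$, and $\theta$ is bounded in the disc. Cauchy's estimates and $l\ge b$ give the bounds on the derivatives. The integral bound follows from $|\theta|\asymp(b/l)^d$.

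b), c) Choose $0<\varepsilon_0<\min(1,1/\kappa)$. Then $\sum_jb_j/(1+|j-k|)\le C\jp k^{-\varepsilon_0}$. Since $\int_{I_j}L\le Cb_j$ and $\rho=e^{-E}$, this proves c).

It also shows that, for fixed $z$ with $\im z>0$, the intervals $I_j$ with $j\ne k$ contribute $o(1)$ to $E(2\pi k+b_kz)$. By dominated convergence the contribution of $I_k$ tends to
\[
\frac1{2\pi i}\int_\R\frac{\log(1+\lambda^{-2d})}{\lambda-z}\,d\lambda=\log\frac{B(z)}{(-iz)^d}.
\]
The two sides agree because they have the same real part and vanish at $i\infty$. This gives pointwise convergence in b). By \eqref{hup} and a), the functions are uniformly bounded near each compact subset of $\{\im z\ge0\}$ for large $|k|$, and Vitali's theorem applies. \qed

\medskip
\noindent\emph{\textbf{Proof of Lemma \ref{l:sandwich}.}}

By \eqref{Dn} and the Pythagorean theorem, $(\Delta_n-\Delta)^{1/2}$ is the infimum of $\|\psi-hG_2z\|_S$ over $z\in H^{-\beta}$ supported in $[0,n-d]$. In $D_n(\psi)$ the support condition is imposed on $x=G_2z$ instead. In both problems we may assume $\|hx\|\le C\|\psi\|$, and then
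\[
\|\nabla^dz\|_{-\beta}\asymp\|\nabla^dx\|\le\|hx\|\le C .
\]
Suppose that a distribution $\phi$ is supported in $[0,n]$, and let $N=n+2$. Then $\phi$ is the product of $\nabla_N^d\phi$ and a translate of a fixed smooth cutoff. Also $\nabla_N^d$ is $\nabla^d$ times a sum of $N^d$ shifts. Hence $\|\phi\|_s\le C_sn^d\|\nabla^d\phi\|_s$.

So if one of $z,x$ is supported in $[0,n']$ with $n'\le n$, then $\|z\|_{-\beta}\asymp\|x\|\le Cn^d$. Apply Lemma \ref{l:alg}b to $G_2^{\pm1}$ with the weight $e^{y(t-n')}$. It shows that cutting the other one off smoothly near $n'+\sqrt n/2$ changes $x$ by $O(n^de^{-y\sqrt n/2})$ in $L^2$. Taking $n'=n-d$ for $z$ and $n'=n-\sqrt n$ for $x$ gives the two inequalities. \qed

\medskip
\noindent\emph{\textbf{Proof of Lemma \ref{l:trunc}.}}

The functions $e^{y't}f$, $|y'|\le y$, are bounded in $H^s$. Let $m_k$ be the maximum of $|\hat f|$ on $I_k+i[-y/2,y/2]$. The mean value inequality for $|\hat f|^2$ gives $\sum\jp k^{2s}m_k^2<\infty$. On $I_k$ we have
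\[
f^*(\omega)^2\asymp f^*(2\pi k)^2\le C\sum_jm_j^2\jp{k-j}^{-4}.
\]
Since $s\le1$, it follows that
\begin{equation}\label{maxf}
\sum_k\jp k^{2s}f^*(2\pi k)^2<\infty .
\end{equation}
Together with $\int_{I_k}|\theta|^2\le Cb_k$, this gives $\theta f\in H^{s+1/(2\kappa)}$.

Write $\chi(t)e^t=\int e^{i\lambda t}\tilde\chi(\lambda)\,d\lambda$ with a Schwartz function $\tilde\chi$. Since $\chi=1$ near $0$, we have $\int\tilde\chi=1$ and $\int(\lambda+i)^j\tilde\chi(\lambda)\,d\lambda=0$ for $j\ge1$. With $Z=\hat f/h$,
\begin{equation}\label{conv}
\hat f_n(\omega)=h(\omega)\Big[Z(\omega)-\int Z\Big(\omega+\frac{\lambda+i}n\Big)\tilde\chi(\lambda)\,d\lambda\Big].
\end{equation}
Because $|h(z)|\ge|1-e^{iz}|^d$ in the upper half-plane,
\begin{equation}\label{crude}
\Big|Z\Big(\omega+\frac{\lambda+i}n\Big)\Big|\le Cf^*(\omega)\,n^d\jp\lambda^2 .
\end{equation}
This proves \eqref{pointwise} when $nl(\omega)\le1$.

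Now let $l=l(\omega)>1/n$. In a disc of radius $cl$ about $\omega$, the function $Z$ is analytic and bounded by $Cf^*(\omega)l^{-d}$. At the point $\omega+(\lambda+i)/n$, it differs from its Taylor polynomial of degree $N-1$ about $\omega$ by at most
\[
C_Nf^*(\omega)\,l^{-d}\jp\lambda^{N+d+2}(nl)^{-N}.
\]
For $\jp\lambda\le cnl/2$ this is Cauchy's estimate. For $\jp\lambda>cnl/2$, the polynomial and $Z$ each obey this bound, the latter by \eqref{crude}. The polynomial contributes zero to the bracket in \eqref{conv}. This proves \eqref{pointwise}.

Finally, integrate over each $I_k$ with $N$ large:
\[
\|f_n\|^2\le\frac Cn\sum_kf^*(2\pi k)^2(nb_k)^{-2\kappa s}\le Cn^{-1-2\kappa s},
\]
where the last step uses \eqref{maxf}. \qed

\medskip
\noindent\emph{\textbf{Proof of Lemma \ref{l:dec}.}}

We use the standard theorem on extension by zero \cite[Ch.~1, \S11]{Lions} in the following form. If $x\in H^s$, $s\ge0$ and $s-\frac12\notin\Z$, then
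\begin{equation}\label{split}
P_+x=\Pi(t)e^{-t}\one_{t>0}+x_1,\qquad x_1\in H^s\cap L^2_+,
\end{equation}
where the polynomial $\Pi$ is chosen to match the derivatives of $x$ at $0$ of orders less than $s-\frac12$. The first term lies in $\E^{s'}$ for all $s'<1/2$. So Lemma \ref{l:trunc} gives, for $s\geq 0$,
\begin{equation}\label{gain}
x\in H^s\ \Longrightarrow\ \theta P_+x\in H^{s'}\quad\text{for all }s'<\min(s,s_*).
\end{equation}

\emph{Step 1: the free term.} Let $y>0$ be small and put $s_0=(1+\varepsilon_0)/2$. Finite measures belong to $H^s$ for $s<-1/2$. As $\beta\ge1$ and $\alpha\ge2$, we get $v\in\E^s$ for $s<1/2$ and $e^{yt}M^*r\in H^1$.

Write $F=-v+F_1$ with $F_1=(1-\bar\rho)v-\bar\theta M^*r$. Conjugation by $e^{yt}$ turns $\bar\rho$ and $\bar\theta$ into the multipliers $\overline{\rho(\omega+iy)}$ and $\overline{\theta(\omega+iy)}$. By Lemma \ref{l:h}c, $e^{yt}F_1\in H^{s_0}$.

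If $\beta\ge2$, then $v\in\E^1$. If $\beta=1$, then $G_2-(1+\partial)^{-1}\sigma_2\in\V^{-2}$, so $v-f_{\sigma_2w_0}\in\E^1$. Applying \eqref{split} to $e^{yt}F_1$, we obtain
\begin{equation}\label{free}
P_+F-f_{\nu_1}\in\E^{s_0},\qquad \nu_1=F_1(0)\delta_0-\one_{\beta=1}\sigma_2w_0 .
\end{equation}

Since $v=0$ on $(-\infty,1)$ and $S\psi\in H^1$, equation \eqref{normal} shows that $\psi$ is continuous on $(0,1)$ with limit $\gamma$ at $0$. It also shows that $\psi\in H^s$ for $s<1/2$. By Lemma \ref{l:h}c, $e^{-t}(\rho-1)\psi\in H^{s_0}$. This function is therefore continuous on $\R$, and it vanishes for $t<0$. Hence $u=v+\rho\psi$ is continuous on $(0,1)$ and $u(0+)=\gamma$.

\emph{Step 2: smoothness.} By \eqref{free} and Lemma \ref{l:trunc}, $\theta P_+F\in H^s$ for all $s<s_*$. If $\theta\psi\in H^s$ with $s\ge0$, then $S\psi\in H^{s+1}$. So \eqref{normal} and \eqref{gain} give $\theta\psi\in H^{s'}$ for all $s'<\min(s+1,s_*)$. Starting from $s=0$, we find $\theta\psi\in H^s$ for all $s<s_*$.

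Fix $s\in(s_*,s_*+1)$ with $s-\frac12\notin\Z$. Then $\theta\psi\in H^{s-1}$ and $S\psi\in H^s$. Applying \eqref{split} to $S\psi$ and using \eqref{free}, we get
\[
\psi=f_\nu+f+\psi_1,\qquad f\in\E^{s_0},\quad\psi_1\in H^s\cap L^2_+ .
\]
By Lemma \ref{l:trunc}, $D_n(f)=o(\epsilon_n)$. To treat $\psi_1$, choose $\kappa'<\kappa$ with $\kappa's>\kappa s_*$ and put $K=n^{\kappa'}$. Then $K^{-s}=o(\epsilon_n)$, and $K^{1/\kappa}/n$ is a negative power of $n$.

\emph{Step 3: decay.} Let $\chi_K$ be the multiplier $\chi(\omega/K)$ and put $S_K=\chi_KS\chi_K$. Then
\[
\|(S-S_K)\psi\|\le\|(1-\chi_K)S\psi\|+C\|(1-\chi_K)\theta\psi\|_{-1}\le CK^{-s}.
\]
Since $I+S\ge c>0$ and $0\le\chi\le1$, the operators $Q_K=I+P_+S_K$ on $L^2_+$ have uniformly bounded inverses.

By Lemma \ref{l:h}a and the kernel bound for $R$, the map $\lambda\mapsto e^{i\lambda t}Q_Ke^{-i\lambda t}$ is smooth in norm, with $N$th derivative $O(K^{N/\kappa})$. The same then holds for $Q_K^{-1}$. So the $N$-fold commutator $T_N$ of $t$ with $Q_K^{-1}$ has norm $O(K^{N/\kappa})$.

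For $n'>n$ put $T_N'=\one_{(n,n')}T_N\one_{(0,n/2)}$. Then $T_{N+1}'=tT_N'-T_N't$, and so $\|T_{N+1}'\|\ge\frac n2\|T_N'\|$. Letting $n'\to\infty$ gives
\[
\|\one_{(n,\infty)}Q_K^{-1}\one_{(0,n/2)}\|\le C_N(K^{1/\kappa}/n)^N .
\]
Now $\psi=Q_K^{-1}P_+\big(F-(S-S_K)\psi\big)$, and $P_+F\in\E^0$. Hence $\|\one_{(n,\infty)}\psi\|=o(\epsilon_n)$. As $\psi-\psi_1\in\E^0$, the same holds for $\psi_1$.

\emph{Step 4: approximation.} Take $\phi\in C_c^\infty(0,1)$ with integral $1$ and vanishing moments of orders $1,\dots,\lceil s\rceil$. Then $|1-\hat\phi(\omega)|\le C|\omega|^s$. Define $j_K$ by
\[
\hat j_K(\omega)=\hat\phi(\omega/K)/h(\omega)=\theta(\omega)\Lambda(\omega)^m\hat\phi(\omega/K).
\]
The second expression shows that $j_K\in L^2_+$. By Lemma \ref{l:h}a, the $N$th derivative of $\hat j_K$ has $L^1$ norm $O(K^{1+m+N/\kappa})$. Therefore $\int_{n/2}^\infty|j_K|$ decays faster than every power of $n$.

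The function $x=(j_K\one_{[0,n/2]})*(\psi_1\one_{[0,n/2]})$ lies in $L^2[0,n]$, and
\[
\|\psi_1-hx\|\le CK^{-s}\|\psi_1\|_s+C\|\one_{(n/2,\infty)}\psi_1\|+C\int_{n/2}^\infty|j_K|=o(\epsilon_n).
\]
Thus $D_n(\psi_1)=o(\epsilon_n)$. \qed

\medskip
\noindent\emph{\textbf{Proof of Lemma \ref{l:jump}.}}

Write $f=f_\nu$. Then $\hat f=\hat\nu/(1-i\omega)$ and $f^*(\omega)\le C\jp\omega^{-1}$. Put
\[
\mathcal J=\sum_{t\in[0,1)}\nu(t+\Z)^2,\qquad c_\nu=\frac{\kappa\mathcal J}{\pi\mu},\qquad
\mathcal H=L^2\Big((0,\infty)\times\R;\ p^{\kappa-1}dp\,\frac{d\lambda}{2\pi}\Big).
\]

\emph{Step 1: profiles.} Say that a family $x_n\in L^2$ has the profile $Y$, a continuous element of $\mathcal H$, if
\begin{itemize}
\item[(i)] $|\hat x_n(\omega)|\le C_N\jp\omega^{-1}(1+nl(\omega))^{-N}$ for all $N$;
\item[(ii)] $\hat x_n(2\pi k+\lambda/n)=\hat f(2\pi k)Y(nb_k,\lambda)+o(1/|k|)$ as $n\to\infty$, uniformly while $(nb_k,\lambda)$ stays in a compact subset of $(0,\infty)\times\R$.
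\end{itemize}
We claim that if $x_n$ and $x_n'$ have profiles $Y$ and $Y'$, then
\begin{equation}\label{prof}
n^{1+\kappa}(x_n,x_n')\to c_\nu(Y,Y')_{\mathcal H},\qquad\|x_n\|_{-1}=o(\epsilon_n).
\end{equation}

On $I_k$ substitute $\omega=2\pi k+\lambda/n$. By (i), the quantity $n^{1+\kappa}(x_n,x_n')$ is dominated by
\[
Cn^\kappa\sum_k\jp k^{-2}\int(1+|\lambda|+nb_k)^{-N}d\lambda .
\]
Fix a large $R_0$. The indices with $nb_k<1/R_0$ satisfy $|k|\ge c(nR_0)^\kappa$ and contribute $O(R_0^{-\kappa})$. There are $O(1+(n/R_0)^\kappa)$ indices with $nb_k>R_0$, and each contributes at most $Cn^\kappa\jp k^{-2}(nb_k)^{-2\kappa}\le Cn^{-\kappa}$. For the other indices, the range $|\lambda|>R_0$ contributes $O(1/R_0)$.

In the remaining range $|k|\asymp n^\kappa$, so an additional factor $\jp\omega^{-2}$ tends to zero there. This proves the second assertion of \eqref{prof}.

For the first assertion apply (ii) in that range. Wiener's theorem \cite[Ch.~I, \S7]{Katz} says that the averages of $|\hat\nu(2\pi k)|^2$ over $|k|\le N$ tend to $\mathcal J$, and this sequence is even. With $\varsigma=2\pi|k|/(\mu n^\kappa)$ we have $nb_k=\varsigma^{-1/\kappa}+o(1)$. So for continuous $\Psi$, approximation by step functions gives
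\begin{align*}
n^\kappa\sum_{1/R_0\le nb_k\le R_0}|\hat f(2\pi k)|^2\Psi(nb_k)
&\to\frac{\mathcal J}{\pi\mu}\int_{R_0^{-\kappa}}^{R_0^\kappa}\Psi(\varsigma^{-1/\kappa})\frac{d\varsigma}{\varsigma^2}\\
&=c_\nu\int_{1/R_0}^{R_0}\Psi(p)\,p^{\kappa-1}dp .
\end{align*}
Letting $R_0\to\infty$ proves \eqref{prof}.

\emph{Step 2: three families with profiles.} Put $B_p(z)=p^dB(z/p)$, and let $Z_p\in L^2_+$ have Fourier transform $1/B_p$. By Lemma \ref{l:h}b,
\begin{equation}\label{hloc}
n^dh(2\pi k+z/n)-B_{nb_k}(z)\to0
\end{equation}
uniformly for $(nb_k,z)$ in compact subsets of $(0,\infty)\times\{\im z\ge0\}$. In the same sense $\hat f(2\pi k+z/n)=\hat f(2\pi k)+o(1/|k|)$.

We may pass to the limit in \eqref{conv}, using \eqref{crude} for domination. This gives (ii) for the family $f_n$ of \eqref{fn}, with
\[
Y_0(p,\lambda)=1-B_p(\lambda)\,\widehat{\chi Z_p}(\lambda)=B_p(\lambda)\,\big((1-\chi)Z_p\big)^{\wedge}(\lambda).
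\]
Condition (i) is \eqref{pointwise}. The function $Y_0$ does not depend on $\nu$. Conditions (i) and (ii) for $\nu=\delta_0$ give $|Y_0|\le C_N(1+p+|\lambda|)^{-N}$. Hence $Y_0\in\mathcal H$, and $f_n$ has the profile $Y_0$.

Next, for $U\in C_c^\infty((0,\infty)\times\R)$ put
\[
U_n(t)=\frac1n\sum_k\hat f(2\pi k)e^{-2\pi ikt}\,U(nb_k,t/n).
\]
Then $\hat U_n(\omega)=\sum_k\hat f(2\pi k)\hat U(nb_k,n(\omega-2\pi k))$, where $\hat U$ is the transform in the second variable. Only indices with $|k|\asymp n^\kappa$ occur. For $\omega\in I_j$ the terms with $k\ne j$ therefore sum to $O(n^{-N}\jp\omega^{-N})$ for every $N$. From $|h|\asymp l^d$ and \eqref{hloc} we conclude that
\[
n^dhU_n\ \text{has the profile}\ B_p\hat U,\qquad
n^{-d}\,\bar h^{-1}U_n\ \text{has the profile}\ \hat U/\overline{B_p}.
\]

\emph{Step 3: upper and lower bounds.} If $U$ is supported in $(0,\infty)\times(0,1)$, then $n^dhU_n\in hL^2[0,n]$. By \eqref{transfer} and \eqref{prof},
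\[
\limsup n^{1+\kappa}D_n(f)^2\le c_\nu\|Y_0-B_p\hat U\|_{\mathcal H}^2 .
\]
If $U$ is supported in $(0,\infty)\times(\R\setminus[0,1])$, then $\bar h^{-1}U_n$ is orthogonal to $hL^2[0,n]$. With $Y'=\hat U/\overline{B_p}$, the same two relations give
\[
\liminf n^{1+\kappa}D_n(f)^2\ge c_\nu\big(2\re(Y_0,Y')_{\mathcal H}-\|Y'\|_{\mathcal H}^2\big).
\]

For fixed $p$ consider the subspace
\[
\mathcal M_p=\{B_p\hat x:\ x\in H^d,\ \supp x\subset[0,1]\}\subset L^2(d\lambda/2\pi).
\]
It is the closure of $\{B_p\hat x:x\in C_c^\infty(0,1)\}$. It is also the orthogonal complement of $\{\hat x/\overline{B_p}:x\in C_c^\infty(\R\setminus[0,1])\}$.

Test with products $U(p,t)=U^1(p)U^2(t)$. An element $Y\in\mathcal H$ is orthogonal to all the profiles $B_p\hat U$ of the upper bound exactly when $Y(p,\cdot)\perp\mathcal M_p$ for almost all $p$. It is orthogonal to all the profiles $Y'$ of the lower bound exactly when $Y(p,\cdot)\in\mathcal M_p$ for almost all $p$. So the two sets of profiles are dense in complementary orthogonal subspaces. Optimizing both bounds gives
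\begin{equation}\label{lim}
\lim n^{1+\kappa}D_n(f)^2=c_\nu\int_0^\infty\dist^2\big(Y_0(p,\cdot),\mathcal M_p\big)\,p^{\kappa-1}dp .
\end{equation}
The integral is at most $\|Y_0\|_{\mathcal H}^2<\infty$.

\emph{Step 4: the limit problem.} Since $Z_p(t)=p^{1-d}Z_1(pt)$, scaling shows that the squared distance in \eqref{lim} is $p\,\tilde\varphi(p)$, where
\[
\tilde\varphi(p)=\min\big\{\|x\|^2+\|x^{(d)}\|^2:\ x\in H^d\cap L^2_+,\ x=Z_1\text{ on }(p,\infty)\big\}.
\]
As $Z_1$ and its derivatives decay exponentially, $\tilde\varphi(\infty)=0$.

By Hilbert space duality, $\Phi_d(p)$ is the least value of $\|\phi_0\|^2+\|\phi_1\|^2$ over pairs in $L^2(0,p)$ such that $x(0)=\int(\phi_0x+\phi_1x^{(d)})$ for all smooth $x$. With $Z=(-1)^d\phi_1$ this reads
\[
\Phi_d(p)=\min\big\{\|Z\|^2+\|\delta_0-Z^{(d)}\|^2:\ \supp Z\subset[0,p]\big\}.
\]
Since $\delta_0-Z_1^{(d)}\in L^2$, the competitors with a finite value are $Z=Z_1-x$, with $x$ as in the definition of $\tilde\varphi(p)$.

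Expand the squares and use $|B|^2=1+\lambda^{2d}$. The cross term is
\[
\frac1\pi\re\int\big((-i\lambda)^d-B(\lambda)\big)\hat x(\lambda)\,d\lambda .
\]
It is a linear combination of $x(0),\dots,x^{(d-1)}(0)$, and so it vanishes. Thus $\Phi_d-\tilde\varphi$ is constant, and $\tilde\varphi=\varphi_d$. Substitution in \eqref{lim} completes the proof. \qed

\medskip
\noindent\emph{\textbf{Proof of Theorem \ref{t:gamma}.}}

a) By \eqref{change}, the assertion is invariant under the change of time. For $0<\varepsilon<1$ put $x=\psi\one_{(0,\varepsilon)}$. Then
\[
\Delta^{(\varepsilon)}-\Delta=\dist_S^2\big(x,L^2(\varepsilon,\infty)\big).
\]
By Lemma \ref{l:dec}, $\|x\|^2=\gamma^2\varepsilon+o(\varepsilon)$ and $\|x\|_{-1}\le C\int|x|=O(\varepsilon)$. Now apply \eqref{transfer} with $x'=x$.

b) Since $S\delta_0\in L^2$, there is $q_1\in L^2_+$ with $(I+P_+S)q_1=P_+S\delta_0$. Put $q=\delta_0-q_1\in H^{-1}$. Then
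\[
q=\delta_0-P_+Sq,\qquad(I+S)q=\delta_0+P_-Sq .
\]
By Lemma \ref{l:h}a, $\theta\delta_0\in H^s$ for $s<s_*-1$. Iterating \eqref{gain} as in the proof of Lemma \ref{l:dec}, we get $\theta q\in H^s$ for $s<s_*-1$. Hence $Sq\in H^s$ for $s<s_*$. Since $s_*>1/(2\kappa)$, the reflected form of \eqref{split} gives
\begin{equation}\label{Q}
\big((I+S)q\big)^\wedge(\omega)=1+O(\jp\omega^{-1})+\hat x_1(\omega),\qquad x_1\in H^{1/(2\kappa)}.
\end{equation}

Let $a\in C_c^\infty(\R)$ and choose $w_0$ smooth. By \eqref{normal},
\[
(S\psi)(0)=(\psi,S\delta_0)=(\psi,(I+S)q_1)=(F,q_1).
\]
Therefore
\begin{equation}\label{gam}
\gamma=(F,q)=-(v,\rho q)-(r,M\theta q).
\end{equation}
For $a$ supported in a fixed interval, the choice $w_0=a-\nabla_N^da$ gives $|\gamma|\le C\|a\|_{1-\beta}$. So $\gamma=(a,\Xi)$ for a distribution $\Xi$ that is locally in $H^{\beta-1}$.

The number $\gamma=u(0+)$ does not depend on the choice of $w_0$. If $\supp a\subset(1,\infty)$, take $w_0=a$ and $g_0=0$. If $a=\nabla^dg$ with $g\in C_c^\infty(\R)$, take $w_0=0$ and $g_0=-g$. Then \eqref{gam} gives
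\begin{equation}\label{Xi}
\Xi=-G_2^*\rho q\ \text{ on }(1,\infty),\qquad(\nabla^*)^d\,\Xi=G_1^*M\theta q\ \text{ on }\R .
\end{equation}

Suppose that b) is false. In the working coordinates this means that $\Xi=0$ on $(-\infty,0)$. The distribution $\rho q\in H^{-1}$ is supported in $[0,\infty)$, so $e^{-yt}G_2^*\rho q\in H^{\beta-1}$ for small $y>0$. Hence $\Xi+G_2^*\rho q$ vanishes on $(1,\infty)$, and its product with $e^{-yt}$ lies in $H^{\beta-1}$. It follows that
\[
Z=(G_2^*)^{-1}(\Xi+G_2^*\rho q)
\]
vanishes on $(1,\infty)$ and satisfies $e^{-yt}Z\in H^{-1}$. In particular $|\hat Z(\omega)|\le C\jp\omega$.

By \eqref{Xi} and $G_1G_2^{-1}=M\Lambda^{-m}$,
\[
(\nabla^*)^dZ=\bar\Lambda^{-m}M^*M\theta q+(\nabla^*)^d\rho q=\bar h\,(I+S)q .
\]
So the left side of \eqref{Q} equals $\bar\rho\hat Z$ almost everywhere.

On $I_k$ we have $|\rho(\omega)|\le C(|\omega-2\pi k|/b_k)^d$. Thus for a small $c>0$, the bound $|\bar\rho\hat Z|\le1/2$ holds on the intervals $|\omega-2\pi k|\le cb_k/k$, $k\ge1$. By \eqref{Q}, $|\hat x_1|\ge1/4$ on these intervals for all $k$ beyond some $k_0$. Consequently
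\[
\|x_1\|_{1/(2\kappa)}^2\ge c'\sum_{k\ge k_0}k^{1/\kappa}\,\frac{b_k}k=\infty ,
\]
which contradicts \eqref{Q}. \qed

\begin{thebibliography}{99}

\bibitem{Arimoto} A. Arimoto, \emph{Approximation of the finite prediction for a weakly stationary process}, Annals of Probability, vol. 16, no. 1, pp. 355--360, 1988.

\bibitem{BG} N. M. Babayan and M. S. Ginovyan, \emph{Asymptotic behavior of the prediction error for stationary sequences}, Probability Surveys, vol. 20, pp. 664--721, 2023.

\bibitem{Baxter} G. Baxter, \emph{An asymptotic result for the finite predictor}, Mathematica Scandinavica, vol. 10, pp. 137--144, 1962.

\bibitem{Bell} W. Bell, \emph{Signal extraction for nonstationary time series}, Annals of Statistics, vol. 12, no. 2, pp. 646--664, 1984.

\bibitem{BC} R. Bellman and K. L. Cooke, \emph{Differential-Difference Equations}, Academic Press, New York, 1963.

\bibitem{CK} P. Chigansky and M. Kleptsyna, \emph{Asymptotic analysis of the finite predictor for fractional Gaussian noise}, arXiv:2504.01562, 2025.

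\bibitem{CT} J. M. Combes and L. Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Communications in Mathematical Physics, vol. 34, pp. 251--270, 1973.

\bibitem{DM} H. Dym and H. P. McKean, \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}, Academic Press, New York, 1976.

\bibitem{Glad} E. G. Gladyshev, \emph{Periodically and almost-periodically correlated random processes with continuous time parameter}, Theory of Probability and its Applications, vol. 8, pp. 173--177, 1963.

\bibitem{Gomez} V. G\'omez, \emph{The use of Butterworth filters for trend and cycle estimation in economic time series}, Journal of Business and Economic Statistics, vol. 19, no. 3, pp. 365--373, 2001.

\bibitem{GS} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}, University of California Press, Berkeley, 1958.

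\bibitem{Ibr} I. A. Ibragimov, \emph{On the asymptotic behavior of the prediction error}, Teoriya Veroyatnostei i ee Primeneniya, vol. 9, no. 4, pp. 695--703, 1964.

\bibitem{IS} I. A. Ibragimov and V. N. Solev, \emph{The asymptotic behavior of the prediction error of a stationary sequence with a spectral density of special type}, Theory of Probability and its Applications, vol. 13, pp. 703--707, 1968.

\bibitem{Inoue} A. Inoue, \emph{Asymptotic behavior for partial autocorrelation functions of fractional ARIMA processes}, Annals of Applied Probability, vol. 12, no. 4, pp. 1471--1491, 2002.

\bibitem{IK} A. Inoue and Y. Kasahara, \emph{Asymptotics for prediction errors of stationary processes with reflection positivity}, Journal of Mathematical Analysis and Applications, vol. 250, no. 1, pp. 299--319, 2000.

\bibitem{Katz} Y. Katznelson, \emph{An Introduction to Harmonic Analysis}, 3rd ed., Cambridge University Press, 2004.

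\bibitem{Lions} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, vol. I, Springer, Berlin, 1972.

\bibitem{LM0} M. Luz and M. Moklyachuk, \emph{Estimation problem for continuous time stochastic processes with periodically correlated increments}, Statistics, Optimization and Information Computing, vol. 11, no. 4, pp. 811--828, 2023.

\bibitem{LM} M. Luz and M. Moklyachuk, \emph{Prediction problem for continuous time stochastic processes with periodically correlated increments observed with noise}, arXiv:2401.08642, 2024.

\bibitem{Petris} G. Petris, \emph{A Bayesian framework for functional time series analysis}, arXiv:1311.0098, 2013.

\bibitem{PY} M. S. Pinsker and A. M. Yaglom, \emph{On linear extrapolation of random processes with $n$th stationary increments}, Doklady Akademii Nauk SSSR, vol. 94, pp. 385--388, 1954.

\end{thebibliography}

\end{document}
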